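# On Multipath Fading Networks at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—The subject of this paper is the discrete-time $K$-user interference network in which every transmitter reaches every receiver over finitely many fading paths. The integer path delays are known to all terminals. The path gains are known to none; they are independent, zero-mean, stationary ergodic processes of finite variance and finite entropy rate. Under flat fading the sum-capacity *pre-loglog* of such a network is $1$. It is shown that delays can raise it to $K$. The pre-loglog region is characterized for every choice of delays. The sum pre-loglog is $K$ if, and only if, some choice of direct paths is the unique fastest or the unique slowest way of matching transmitters to receivers.

Two scaling laws are derived for a fixed number $p$ of delays per link, drawn independently and uniformly from $\{0,\dots,L-1\}$. For fixed $K\ge3$ and large $L$, the gap to $K$ is either zero or, in probability, of exact order $L^{-1/(pK^2-2K)}$. For large $K$ and $L\ge K$, the sum pre-loglog is with high probability of order $\min\{K,\sqrt K+(K\log L)^{1/3}\}$, up to a factor $\log^2K$ on the term $\sqrt K$.

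## I. Introduction

We are concerned with networks of noncoherent multipath fading channels at high signal-to-noise ratio (SNR). The terminals know the law of the fading, including the path delays, but not its realization.

Lapidoth and Moser [1] proved that under flat fading of finite entropy rate, capacity grows like $\log\log\mathrm{SNR}$. The coefficient, called the pre-loglog, is $1$ for any number of antennas. Lapidoth [2] expressed the pre-loglog of a flat-fading network as the length of its longest *power chain*. This length exceeds $1$ only if some links are absent. Koch and Lapidoth [3], [4] proved that a single link with finitely many paths again has pre-loglog $1$. These results suggest that a network in which everybody hears everybody has a single $\log\log\mathrm{SNR}$ to share, with or without multipath.

We show that this is not so. The scheme of [3] raises the power from each symbol to the next, so that the first arrival drowns its own echoes. In a network it also drowns the other users. Delays can thereby give every user the pre-loglog that it would have alone. We determine exactly when this happens. For random delays we determine how much is lost when it does not, and how the pre-loglog scales with the number of users. The converses hold for all codes.

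For *coherent* interference channels, delays have been used to align interference [5]–[7], with the aim of giving each user half of its interference-free rate. We borrow the time-unfolded graph and the random-delay model from Grokop, Tse, and Yates [6]. Their schemes correspond to independent sets of the graph. Ours correspond to acyclic structures, for which one half is no barrier.

### A. Channel Model

There are $K\ge2$ transmitters, $K$ receivers, and $N<\infty$ paths. Path $\ell$ leads from Transmitter $t_\ell$ to Receiver $r_\ell$ and has delay $d_\ell\in\{0,\dots,L\}$, where $L\geq1$. A *link* is a transmitter–receiver pair. Every link has at least one path, and paths of the same link have different delays. A path is *direct* if $t_\ell=r_\ell$. At time $k\ge1$, Receiver $r$ observes
$$
Y_{r,k}=\sum_{\ell:\,r_\ell=r}H_k^{(\ell)}x_{t_\ell,k-d_\ell}+Z_{r,k},\tag{1}
$$
where $x_{t,k}=0$ for $k\le0$. The $Z_{r,k}$ are IID circularly-symmetric complex Gaussians of variance $\sigma^2$.

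Each complex process $\{H^{(\ell)}_k\}$ is zero-mean, stationary, and ergodic, with variance $\alpha_\ell<\infty$ and differential entropy rate $h_\ell>-\infty$. It need not be Gaussian. The $N$ gain processes, the noise, and the inputs are mutually independent.

### B. Channel Capacity

Transmitter $i$ has a message for Receiver $i$. The messages are independent, and there is neither feedback nor cooperation. Each codeword has average power at most $\mathsf P$, and $\mathrm{SNR}\triangleq\mathsf P/\sigma^2$. A rate vector is achievable if the average error probability can be made to vanish. Logarithms are natural.

The *pre-loglog region* $\mathcal P$ is the closure of the set of $\rho\in[0,\infty)^K$ for which there are achievable rate vectors satisfying
$$
\liminf_{\mathrm{SNR}\to\infty}\frac{R_i(\mathrm{SNR})}{\log\log\mathrm{SNR}}\ge\rho_i,\qquad i=1,\dots,K.
$$
With $C_{\rm sum}$ denoting the sum capacity, let
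$$
\Lambda\triangleq\lim_{\mathrm{SNR}\to\infty}\frac{C_{\rm sum}(\mathrm{SNR})}{\log\log\mathrm{SNR}} .
$$
Let $\Lambda_{\rm MIMO}$ be the corresponding limit when one encoder controls all inputs and one decoder sees all outputs. Theorem 1 shows that both limits exist.

### C. Main Results

The *unfolded graph* has an input slot $(t,k)$ for each transmitter $t$ and each $k\in\mathbb Z$, and likewise an output slot $(r,k)$ for each receiver $r$. For every path $\ell$ and every $k$, the input slot $(t_\ell,k)$ is adjacent to the output slot $(r_\ell,k+d_\ell)$.

A *chain* is a sequence $(u_1,v_1),\dots,(u_m,v_m)$ of adjacent input–output pairs such that
$$
u_i\text{ is not adjacent to }v_j\text{ whenever }i<j .
$$
Its slots are necessarily distinct. It is *direct* if every pair is joined by a direct path, and it *lies in* $[1,n]$ if all its slots have times in $[1,n]$. Chains are the power chains of [2] for the unfolded graph. In graph theory they are known as uniquely restricted matchings [8].

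**Theorem 1.** The region $\mathcal P$ is the closure of the set of vectors $(m_1,\dots,m_K)/(n+L)$, where $n\geq 1$ and $m_i$ counts the pairs of User $i$ in a direct chain lying in $[1,n]$. Moreover,
$$
\Lambda=\lim_{n\to\infty}\frac1n\max\{\text{length of a direct chain lying in }[1,n]\}.\tag{2}
$$
Without the word "direct", the right-hand side of (2) equals $\Lambda_{\rm MIMO}$.

*Proof:* See Section II. ∎

Theorem 1 carries the method of [2] over to networks with memory and with a prescribed pairing. The main work lies in evaluating (2).

An *assignment* $\mu$ is a set of $K$ paths with distinct transmitters and distinct receivers. Its total delay is $d(\mu)\triangleq\sum_{\ell\in\mu}d_\ell$. It is *direct* if all its paths are direct. It is *extremal* if it is the only assignment of least total delay or the only one of greatest total delay.

**Theorem 2.** We have $\Lambda=K$ if, and only if, some direct assignment is extremal. We have $\Lambda_{\rm MIMO}=K$ if, and only if, some assignment is extremal.

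*Proof:* See Section III. ∎

The second condition says that the matrix of first-arrival times, or that of negated last-arrival times, is tropically nonsingular [9].

If all links have the same set of delays, then a chain contains at most one output slot per time, and $\Lambda=\Lambda_{\rm MIMO}=1$. But if the direct links have delays $\{0,1\}$ and the other links have delay $1$, then $\Lambda=K$.

In the *random-delay model* each link draws $p$ delays. All $pK^2$ draws are independent and uniform on $\{0,\dots,L-1\}$, and equal draws of one link form a single path. The delays are drawn once and revealed to all terminals. Probabilities in the next two theorems refer to this draw.

By the isolation lemma [10], a fixed family of subsets of a $q$-element set with such random weights has a unique lightest member with probability at least $1-q/L$. Theorem 2 therefore gives
$$
\Pr(\Lambda_{\rm MIMO}=K)\ge1-pK^2/L.\tag{3}
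$$
The extremal assignments are rarely direct, however. The next theorem shows that every user nevertheless gets almost all of its interference-free pre-loglog, and it gives the exact order of the loss.

**Theorem 3.** Consider the random-delay model with fixed $K\ge3$ and $p\ge1$, and let $\nu\triangleq pK^2-2K$. Then $\Pr(\Lambda=K)\le2/K!$. For every $\epsilon>0$ there are $c,C>0$, depending on $K,p,\epsilon$, such that for all large $L$ the following hold with probability at least $1-\epsilon$:

a) $(1-CL^{-1/\nu})\cdot(1,\dots,1)\in\mathcal P$;

b) either $\Lambda=K$ or $\Lambda\le K-cL^{-1/\nu}$.

*Proof:* See Section IV. ∎

**Theorem 4.** Consider the random-delay model with fixed $p$. There are $c,C>0$, depending only on $p$, such that
$$
c\min\bigl\{K,\ \sqrt K+(K\log L)^{1/3}\bigr\}\le\Lambda\le C\min\bigl\{K,\ \sqrt K\log^2K+(K\log L)^{1/3}\bigr\}
$$
with probability tending to one as $K\to\infty$, uniformly in $L\ge K$.

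*Proof:* See Section V. ∎

Thus $\Lambda$ is of exact order $(K\log L)^{1/3}$ when $\sqrt K\log^6K\le\log L\le K^2$. For $L=K^3$, Theorem 4 and (3) give $\Lambda=K^{1/2+o(1)}$ and $\Lambda_{\rm MIMO}=K$ with high probability. Under flat fading both equal $1$.

Convergence to $K$ does not require independent delays.

**Proposition 5.** Let $d_\ell=\lfloor W\tau_\ell\rfloor$, where the positive numbers $\tau_\ell$ are linearly independent over the rationals. Then $\Lambda\to K$ as the bandwidth $W$ tends to infinity. If each link has one path and $\tau_\ell$ is its length, then the hypothesis holds for almost every placement of the terminals in the plane.

*Proof:* See Section IV-B. ∎

## II. Proof of Theorem 1

Let $\mathcal D$ be the closure described in the theorem. Two chains separated by $L$ unused times concatenate to a chain, and deleting pairs from a chain leaves a chain. Hence $\mathcal D$ is compact, convex, and closed under decreasing a coordinate toward zero. Concatenation also shows that the limit in (2) exists and equals $\max_{\rho\in\mathcal D}\sum_i\rho_i$.

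### A. Converse

As in [2], we condition on which inputs are strongest. Consider a code of blocklength $n$, and let $X_u$ be the symbol in slot $u$. List the input slots with times in $[1-L,n]$ by decreasing $|X_u|$, breaking ties by a fixed rule. For each output slot $v$ with time in $[1,n]$, let $S_v$ be its first neighbor in the list. The collection $S=(S_v)$ has entropy at most $nK\log N$.

Let $m_i$ be the number of slots of Transmitter $i$ in $[1,n]$ that equal $S_v$ for some slot $v$ of Receiver $i$. Pair each with one such $v$, and order all these pairs as in the list. The result is a direct chain. By convexity,
$$
(\mathsf E m_1,\dots,\mathsf E m_K)/(n+L)\in\mathcal D.\tag{4}
$$

Define the integer levels
$$
B_u\triangleq\lceil\log(1+|X_u|^2/\sigma^2)\rceil,\qquad V_v\triangleq B_{S_v}.
$$
Write $\mathbf X$ for all inputs, $\mathbf X_i$ for those of Transmitter $i$, and $\mathbf X_{-i}$ for the others. Write $\mathbf Y_i$ and $\mathbf V_i$ for the outputs and levels at Receiver $i$. Since $\mathbf V_i$ is a function of $\mathbf X$,
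$$
I(\mathbf X_i;\mathbf Y_i|\mathbf X_{-i})\le H(\mathbf V_i|\mathbf X_{-i})+h(\mathbf Y_i|\mathbf V_i)-h(\mathbf Y_i|\mathbf X).\tag{5}
$$

With $\alpha=\sum_\ell\alpha_\ell$ we have $\mathsf E[|Y_v|^2\mid\mathbf X]\le(1+\alpha)\sigma^2e^{V_v}$. Therefore
$$
h(Y_v|V_v)\le\mathsf E V_v+\log\bigl(\pi e(1+\alpha)\sigma^2\bigr).\tag{6}
$$

Next fix $\mathbf X=\mathbf x$, and let $\ell$ be the path from $S_v$ to $v$. Consider the entropy of $Y_v$ given the earlier outputs. Conditioning also on all gains shows that it is at least $\log(\pi e\sigma^2)$. Conditioning instead on the noise and on all past and present gains except the present gain of Path $\ell$ shows that it is at least $h_\ell+\log|x_{S_v}|^2$. The larger of these two bounds is at least
$$
V_v+\log\sigma^2-\log(2e)+\min\{\log(\pi e),\textstyle\min_\ell h_\ell\}.
$$
Together with (6) and the chain rule, this bounds the difference of differential entropies in (5) by $n$ times a constant that does not depend on the SNR.

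Let $T\triangleq1+\log(1+\mathrm{SNR})$. By Jensen's inequality the levels of Transmitter $i$ sum to at most $nT$. The geometric law $q(b)=(1-e^{-1/T})e^{-b/T}$ on the nonnegative integers satisfies $-\log q(b)\le\log(1+T)+b/T$. Given $S$ and $\mathbf X_{-i}$, the vector $\mathbf V_i$ is determined by the levels of the $m_i$ slots counted above. Bounding their entropy by their cross-entropy with respect to $q$ gives
$$
H(\mathbf V_i|\mathbf X_{-i})\le nK\log N+\mathsf E[m_i]\log(1+T)+n.\tag{7}
$$

Now apply Fano's inequality, (4)–(7), and the compactness of $\mathcal D$. For every achievable rate vector there is a $\rho\in\mathcal D$ with
$$
R_i\le\rho_i\log(1+T)+\text{const},\qquad i=1,\dots,K,
$$
where the constant does not depend on the SNR. This proves the converse.

For the MIMO channel, bound $I(\mathbf X;\mathbf Y)$ in the same way, counting all distinct slots $S_v$ in $[1,n]$. The resulting chain need not be direct.

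### B. Direct Part

Fix a direct chain of length $m\geq1$ lying in $[1,n]$, and fix $\epsilon>0$. Call a time *good* if all gains have magnitude in $[1/\Gamma,\Gamma]$ and all noise samples have magnitude at most $\Gamma$. The gains are almost surely nonzero. We can thus choose $\Gamma\geq1$ so that the failure probabilities of these $N+K$ conditions sum to at most $\epsilon$. By the ergodic theorem, applied to each process separately, at most $2\epsilon n'$ of the first $n'$ times are not good, with probability tending to one as $n'\to\infty$.

Let $b=5N\Gamma^2$ and $Q=\lfloor\log\mathsf P/(2m\log b)\rfloor$. Use frames of length $n+L$. In each frame, slot $u_j$ carries a symbol $q_j\in\{1,\dots,Q\}$ as
$$
x_{u_j}=b^{(m-j)Q+q_j},
$$
and all other slots carry zero. The power constraint is met.

Apart from $u_j$, the only nonzero slots adjacent to $v_j$ are slots $u_i$ with $i>j$. Their amplitudes are at most $x_{u_j}/b$. At a good time, interference and noise thus have total magnitude at most $N\Gamma x_{u_j}/b$, so
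$$
x_{u_j}/(2\Gamma)\le|Y_{v_j}|\le2\Gamma x_{u_j}.
$$
Since $b>4\Gamma^2$, the output determines $q_j$.

In $n'$ channel uses, where $n'$ is a multiple of $n+L$, User $i$ sends $n_i=n'm_i/(n+L)$ symbols. With probability tending to one, at most $2\epsilon n'$ of them are misread. The greedy (Gilbert–Varshamov) construction gives a code with minimum distance greater than $4\epsilon n'$ and at least $2^{-n_i}Q^{n_i-4\epsilon n'}$ codewords. Hence the rates
$$
R_i=\Bigl[\Bigl(\frac{m_i}{n+L}-4\epsilon\Bigr)\log Q-\log2\Bigr]^+
$$
are achievable. Since $\log Q=\log\log\mathrm{SNR}+O(1)$, letting $\epsilon\downarrow0$ gives $\mathcal D\subseteq\mathcal P$.

For the MIMO channel, use any chain and one code for all its symbols, which corrects $2K\epsilon n'$ errors.

## III. Proof of Theorem 2

View the network as a connected bipartite multigraph whose edges are the paths. Count a delay positively when its path is traversed from transmitter to receiver, and negatively otherwise. The signed delays of closed walks form a group $g\mathbb Z$ with $g\ge0$. If $g=0$, the components of the unfolded graph are finite. Otherwise there are $g$ components, and each contains, for every terminal, the slots of one residue class modulo $g$.

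Fix a component. An assignment $\mu$ defines a bijection $u\mapsto\mu u$ from its input slots to its output slots. Every path belongs to some assignment, because all links are present. Write $k(u)$ for the time of slot $u$, and $A\cap(s,s']$ for the slots of $A$ with times in $(s,s']$.

Let $M$ be a matching, and let $A$ be a set of input slots matched by $M$. Our main tool is the *flux*
$$
F_{\mu,A}(s)\triangleq\sum_{u\in A}\bigl(\mathbb 1\{k(Mu)\le s\}-\mathbb 1\{k(\mu u)\le s\}\bigr),\qquad s\in\mathbb Z .
$$
Only slots with $s-L<k(u)\le s$ contribute, so
$$
|F_{\mu,A}(s)|\le|A\cap(s-L,s]|\le KL.\tag{8}
$$
For $s<s'$ the definition gives
$$
F_{\mu,A}(s')-F_{\mu,A}(s)=|MA\cap(s,s']|-|\mu A\cap(s,s']|.\tag{9}
$$
Summing the term of $u$ over all $s$ gives $k(\mu u)-k(Mu)$. Hence, for every interval $J$,
$$
\Bigl|\sum_{s\in J}F_{\mu,A}(s)-\sum_{u\in A\cap J}\bigl(k(\mu u)-k(Mu)\bigr)\Bigr|\le2KL^2,\tag{10}
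$$
since only slots within $L$ of an end of $J$ are miscounted.

### A. Converse

Suppose that $\Lambda=K$ or $\Lambda_{\rm MIMO}=K$. By Theorem 1 there are chains, direct in the first case, that use all slots in arbitrarily long intervals. Center these intervals at zero, and pass to a subsequence along which each slot's partner and the order of each two input slots stabilize. We obtain a perfect matching $M$ and a total order $\succ$ on the input slots such that
$$
u'\ne u\text{ adjacent to }Mu\quad\Longrightarrow\quad u\succ u'.\tag{11}
$$

Restrict attention to one component. It is infinite, since by (11) a greatest input slot would have only one neighbor. Thus $g\ge1$.

When $A$ consists of all input slots, (9) shows that $F_{\mu,A}$ is a constant $\phi_\mu$. Let $f_\ell$ be a subsequential limit of $g/n$ times the number of edges of $M$ that use Path $\ell$ and start in $[1,n]$. By (10),
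$$
g\phi_\mu=d(\mu)-\sum_\ell f_\ell d_\ell .
$$
The $f_\ell$ sum to one at every terminal. By Birkhoff's theorem, $f$ is a convex combination of assignments. Consequently $\phi_\mu\le0$ if $\mu$ has least total delay, and $\phi_\mu\ge0$ if it has greatest total delay.

Call $A$ an *upper set* if $u\in A$ and $u'\succ u$ imply $u'\in A$. For an upper set, (11) gives $\mu A\subseteq MA$ for all $\mu$. Then (8) and (9) give $|MA\setminus\mu A|\le2KL$.

Every edge leaving $A\cup MA$ has its output slot in some $MA\setminus\mu A$, so there are finitely many such edges. By periodicity, slots of the component whose times differ by at most $g$ are joined by walks of bounded length. Hence $A$ contains either all sufficiently late input slots or none. Put $\iota_+=1$ or $0$ accordingly, and define $\iota_-$ in the same way for early slots. Letting $s\to-\infty$ and $s'\to\infty$ in (9) yields
$$
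|MA\setminus\mu A|=(\iota_+-\iota_-)\,\phi_\mu .\tag{12}
$$

If $A$ is neither empty nor everything, then some edge leaves $A\cup MA$, so $\iota_+\ne\iota_-$. Upper sets are nested, so $\iota_+-\iota_-$ has the same sign for all such $A$.

Suppose that this sign is positive, and let $\mu$ be any assignment of least total delay. By (12), $MA=\mu A$ for every upper set. Taking $A=\{u':u'\succeq u\}$ and $A=\{u':u'\succ u\}$ gives $Mu=\mu u$ for all $u$. Thus $M$ determines $\mu$, so $\mu$ is extremal. It is direct if $M$ is. If the sign is negative, argue in the same way with the assignments of greatest total delay.

### B. Direct Part

Let $\mu$ be extremal. Draw an arc $u\to u'$ whenever $u'\ne u$ is adjacent to $\mu u$. A directed cycle of arcs would project to a closed walk on the transmitters, which splits into simple cycles (loops included).

Exchanging the paths along one simple cycle turns $\mu$ into another assignment $\mu'$, and the time change along that cycle is $d(\mu)-d(\mu')$. These changes are all nonzero and of the same sign, so they cannot sum to zero. Hence there is no directed cycle.

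The pairs $(u,\mu u)$ lying in $[1,n]$ can therefore be listed so that all arcs point forward. This list is a chain of length at least $K(n-L)$, and Theorem 1 applies.

## IV. Proof of Theorem 3

Permuting the receivers preserves the law of the delays. Hence the probability that the assignment of least total delay is unique and direct is at most $1/K!$. The same holds for the greatest total delay. By Theorem 2, $\Pr(\Lambda=K)\le2/K!$.

Regard the $N=pK^2$ draws as paths. Before drawing, fix a direct assignment $\mu_0$ and a spanning tree of the network that contains it. There are $m=N-2K+1=\nu+1$ paths outside the tree. Each closes a cycle with the tree. Let $\xi\in\mathbb Z^m$ list the signed delays of these cycles, oriented along the added path.

Then $\|\xi\|_\infty\le KL$ and $g=\gcd(\xi)$. Given the delays of the tree, the $\xi_j$ are independent, and each is uniform on $L$ consecutive integers. Let
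$$
\mathcal N(\xi)\triangleq\{\mathbf n\in\mathbb Z^m:\mathbf n\cdot\xi=0\}.
$$
For small $\eta>0$ consider two events:

(E1) The total delays of any two assignments differ by at least $\eta L$.

(E2) Every nonzero $\mathbf n\in\mathcal N(\xi)$ satisfies $\|\mathbf n\|_\infty>\eta L^{1/\nu}$.

Of two distinct assignments, one has a path that the other lacks. Hence (E1) fails with probability $O(\eta+1/L)$. On (E1) the draws of each link are distinct.

For (E2) it suffices to consider $\mathbf n$ whose coordinates have greatest common divisor one. Say $\|\mathbf n\|_\infty=|n_1|=q\le L$. The relation $\mathbf n\cdot\xi=0$ forces $\sum_{j>1}n_j\xi_j\equiv0\pmod q$. This congruence has $q^{m-2}$ solutions modulo $q$, each of probability at most $(2/q)^{m-1}$. Given $\xi_2,\dots,\xi_m$, the relation also determines $\xi_1$. Its probability is thus at most $2^{m-1}/(qL)$.

There are $O(q^{m-1})$ vectors of norm $q$. Summing over $q\le\eta L^{1/\nu}$ shows that (E2) fails with probability $O(\eta^\nu)$.

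Fix $\eta$ so that, for large $L$, both events hold with probability at least $1-\epsilon$. We prove a) and b) on these events.

### A. Converse

We first bound the loss in terms of distances in the unfolded graph. Let $\mu_-$ and $\mu_+$ be assignments of least and greatest total delay.

**Lemma 6.** Let $g\ge1$ and $0<\eta\le1$. Suppose that every direct assignment $\mu$ satisfies
$$
d(\mu_-)+\eta L\le d(\mu)\le d(\mu_+)-\eta L.\tag{13}
$$
Suppose also that any two input slots of one component whose times differ by at most $L$ are joined by a walk of at most $R$ edges, where $R$ is a positive integer. Then $K-\Lambda\ge c/R$, where $c>0$ depends only on $N$, $g$, and $\eta$.

*Proof:* The idea is to cut a chain into a strong part and a weak part. The flux shows that few edges separate the two parts. It also shows that they coexist for a long time, which requires many separating edges.

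Fix a direct chain with matching $M$, and call a slot *idle* if it is not in the chain. Put $\beta=\eta/(8gK)$. Let $Q$ and $T$ be integers to be chosen, and suppose that the interval
$$
\mathcal I=(-RL,\ (Q+T+R)L]
$$
contains at most $\beta L$ idle slots. We derive a contradiction. We work within one component. Constants in $O(\cdot)$ depend only on $N$.

*Step 1: Cutting the chain.* Let $J=(0,QL]$. At least $K(QL/g-1)-L$ input slots in $J$ belong to the chain. For large $Q$ we can therefore cut the chain into an initial part with input set $A$ and a final part with input set $A'$ such that
$$
|A\cap J|\ge\frac{QL}{2g},\qquad|A'\cap J|\ge\frac{QL}{2g}.
$$
No edge joins $A$ to $MA'$. So the slots of $\mu A\setminus MA$ are idle, and the slots of $MA'\setminus\mu A'$ are images under $\mu$ of idle slots. By (9), for $0\le s<s'$ in $\mathcal I$,
$$
F_{\mu,A}(s')\ge F_{\mu,A}(s)-\beta L,\qquad F_{\mu,A'}(s')\le F_{\mu,A'}(s)+\beta L.\tag{14}
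$$

*Step 2: The cut is small.* A *cut edge* is an edge with both ends in $\mathcal I$ and exactly one end in $A\cup MA$. A cut edge that starts in $A$ ends in an idle slot, so there are at most $N\beta L$ of these. Any other cut edge ends in $MA\setminus\mu A$, where $\mu$ is an assignment containing its path. By (8) and (9), this set has at most $2KL+\beta L$ slots in $\mathcal I$. Summing over the paths gives
$$
\#\{\text{cut edges}\}\le(2K+2)NL.\tag{15}
$$

Take a path from Transmitter $t$ to Receiver 1. Its edges pair the slots of these two terminals in $J$, with at most $L$ exceptions on each side. By (15), the number of slots of $A\cap J$ at Transmitter $t$ is within $O(L)$ of the number of slots of $MA\cap J$ at Receiver 1. So it equals $a+O(L)$, where $a\triangleq|A\cap J|/K$. Taking complements gives the corresponding statement for $A'$.

*Step 3: Both parts persist.* Let $d_t^+$ be the delay of the path of $\mu_+$ at Transmitter $t$, and let $\bar d_t$ be the longest direct delay of User $t$. By (10), Step 2, and (13),
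$$
\sum_{s\in J}F_{\mu_+,A}(s)\ge a\sum_t(d_t^+-\bar d_t)-O(L^2)\ge4\beta QL^2-O(L^2).
$$
For large $Q$, some $s\in J$ thus has $F_{\mu_+,A}(s)\ge2\beta L$. Using $\mu_-$ and the shortest direct delays, some $s\in J$ has $F_{\mu_-,A'}(s)\le-2\beta L$. Fix such a $Q$, depending only on $N,g,\eta$.

By (14), every $s\ge QL$ in $\mathcal I$ satisfies
$$
F_{\mu_+,A}(s)\ge\beta L,\qquad F_{\mu_-,A'}(s)\le-\beta L .
$$
Divide $(QL,(Q+T)L]$ into $T$ windows of length $L$. By (8), each window contains at least $\beta L$ slots of $A$ and at least $\beta L$ slots of $A'$.

*Step 4: The cut is large.* At least $T\beta^2L^2$ pairs in $A\times A'$ lie in a common window. The *type* of a pair consists of its two transmitters and its time difference. There are at most $2K^2L$ types. For each type that occurs, fix one connecting walk of at most $R$ edges, and use its translates for all pairs of that type.

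Each of these walks stays in $\mathcal I$ and contains a cut edge. A given edge lies on at most $R$ translates of each fixed walk. By (15),
$$
T\beta^2L^2\le(2K+2)NL\cdot2K^2L\cdot R .
$$
This is false for $T=C_1R$ with a large enough integer $C_1=C_1(N,g,\eta)$.

By translation invariance, every interval of length $(Q+T+2R)L$ thus contains more than $\beta L$ idle slots. A chain of length $m'$ lying in $[1,n]$ leaves $2(Kn-m')$ idle slots in $[1,n]$. By (2),
$$
K-\Lambda\ge\frac{\beta}{2(Q+T+2R)}\ge\frac cR. \qquad ∎
$$

We now prove b). If $\Lambda\ne K$, then (E1) and Theorem 2 give (13). It remains to show that $g=O(1)$ and that we may take $R=O(L^{1/\nu})$, with constants depending on $K,p,\eta$.

For large $L$, (E2) implies $\xi\neq0$. The lattice $\mathcal N(\xi)$ then has rank $\nu$ and determinant $\|\xi\|_2/g$. By Minkowski's second theorem [11], the product of its successive minima is at most a constant, depending on $\nu$, times this determinant. By (E2) each minimum exceeds $\eta L^{1/\nu}$, while $\|\xi\|_2=O(L)$. It follows that $g=O(1)$, that $L/\|\xi\|_2=O(1)$, and that the largest minimum is $O(L^{1/\nu})$. In particular, every point of $\xi^\perp$ is within $O(L^{1/\nu})$ of the lattice.

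Let $z=O(L)$ be a multiple of $g$. The integer solutions of $\mathbf n\cdot\xi=z$ form a coset of $\mathcal N(\xi)$ in a hyperplane at distance $O(1)$ from the origin. So one of them has norm $O(L^{1/\nu})$.

To join two input slots as in the lemma, first follow the tree from one transmitter to the other. The remaining time difference is such a $z$. Remove it by traversing the $j$-th cycle $n_j$ times, for each $j$. This walk has length $O(L^{1/\nu})$, and b) follows from Lemma 6.

### B. Direct Part

We replace the single ramp of power levels in [3] by a sawtooth of suitably chosen frequency.

**Lemma 7.** Let $\mu_0$ be a direct assignment, and let $0<\delta<1$. Suppose that there are real numbers $\theta,a_t,b_r$ such that
$$
s_\ell\triangleq\theta d_\ell+b_{r_\ell}-a_{t_\ell}\pmod1
$$
is zero for $\ell\in\mu_0$ and lies in $(0,\delta)$ for all other paths. Then $(1-\delta)(1,\dots,1)\in\mathcal P$.

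*Proof:* Let $\varphi$ be uniform on $[0,1)$. Give the input slot $(t,k)$ the height $\{\theta k+a_t+\varphi\}$ and the output slot $(r,k)$ the height $\{\theta k+b_r+\varphi\}$, where braces denote fractional parts. Along Path $\ell$ the height increases by $s_\ell$ modulo one.

If $u$ has height at least $\delta$, then all other neighbors of $\mu_0u$ are strictly lower than $u$. The pairs $(u,\mu_0u)$ of height at least $\delta$ that lie in $[1,n]$, listed by decreasing height, thus form a direct chain. Each user has on average at least $(1-\delta)(n-L)$ pairs in it. The claim follows from Theorem 1 and the convexity of $\mathcal P$. ∎

**Lemma 8.** Let $J_1,\dots,J_m$ be open arcs of $\mathbb R/\mathbb Z$ of length $\delta<1$. Say that $\xi\in\mathbb Z^m$ *hits* if some real $\theta$ satisfies $\theta\xi_j\in J_j$ for all $j$.

a) If every nonzero $\mathbf n\in\mathcal N(\xi)$ has $\|\mathbf n\|_\infty>4\sqrt m/\delta$, then $\xi$ hits.

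b) If the $\xi_j$ are independent and take no value with probability exceeding $1/w$, then $\xi$ hits with probability at least $1-(2/\delta)^m/w$.

*Proof:* Let $f_j$ be the symmetric triangular function of integral one supported on $J_j$. Its Fourier coefficients have modulus
$$
\psi(n)=\Bigl(\frac{\sin(\pi n\delta/2)}{\pi n\delta/2}\Bigr)^2,\qquad\text{with}\quad\sum_n\psi(n)=\frac2\delta .
$$
Expanding the product gives
$$
\Bigl|\int_0^1\prod_jf_j(\theta\xi_j)\,d\theta-1\Bigr|\le\Sigma\triangleq\sum_{\mathbf n\in\mathcal N(\xi)\setminus\{0\}}\ \prod_j\psi(n_j).
$$
So $\xi$ hits whenever $\Sigma<1$.

For a), tile $\mathbb R^m$ by half-open cubes of side $D=4\sqrt m/\delta$ centered on $D\mathbb Z^m$. Each contains at most one point of $\mathcal N(\xi)$. A coordinate with cube index $i\ne0$ has modulus at least $D|i|/2$, and there $\psi\le1/(\pi^2mi^2)$. Hence $\Sigma\le(1+\frac1{3m})^m-1<1$.

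For b), each nonzero $\mathbf n$ lies in $\mathcal N(\xi)$ with probability at most $1/w$. Thus $\mathsf E\Sigma\le(2/\delta)^m/w$, and Markov's inequality applies. ∎

To prove Theorem 3a), let $\delta=4\sqrt m\,\eta^{-1}L^{-1/\nu}$. For any $\theta$ we can choose the offsets $a_t,b_r$ along the tree so that $s_\ell=0$ on $\mu_0$ and $s_\ell=\delta/2$ on the other paths of the tree.

The offsets cancel around a cycle. The $j$-th path outside the tree therefore has $s_\ell=\theta\xi_j+\gamma_j$ modulo one, where $\gamma_j$ does not depend on $\theta$. By (E2) and Lemma 8a), some $\theta$ puts all these values in $(0,\delta)$. Lemma 7 completes the proof of Theorem 3.

*Proof of Proposition 5:* Fix a direct assignment $\mu_0$ and $0<\delta<1$. Let $\ell(r)$ be the path of $\mu_0$ at Receiver $r$. The numbers $\tau_\ell-\tau_{\ell(r_\ell)}$, $\ell\notin\mu_0$, are linearly independent over the rationals. By Kronecker's theorem, some real $\theta_0$ multiplies all of them into $(\delta/3,2\delta/3)$ modulo one.

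Take $\theta=\theta_0/W$, $a_t=0$, and $b_r=-\theta d_{\ell(r)}$. Rounding the delays changes each $s_\ell$ by at most $|\theta_0|/W$, so Lemma 7 applies for all large $W$. Since $\delta$ is arbitrary, $\Lambda\to K$.

A nontrivial rational combination of the $K^2$ distances is real-analytic on the connected set of placements in which no transmitter coincides with a receiver. It is not identically zero, because it is not differentiable where the two terminals of one of its terms, and no others, meet. Its zero set thus has measure zero, and there are countably many combinations. ∎

## V. Proof of Theorem 4

In this section constants depend only on $p$. "With high probability" means with probability tending to one as $K\to\infty$, uniformly in $L\ge K$.

### A. Converse

Let $s_0=\sqrt K\log^2K+(K\log L)^{1/3}$. We may assume $s_0<K$, so that $\log L<K^2$. Put $w_0=\lceil s_0L/K\rceil$.

We sort the direct draws by their distance from the ends of $\{0,\dots,L-1\}$. By the Chernoff bound, with high probability only $O(s_0)$ users have a direct draw at distance less than $w_0$ from an end. These users contribute $O(s_0)$ to (2).

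The other delays are covered by the intervals
$$
\{d:\ w\le d<2w,\ d\le(L-1)/2\},\qquad w=w_0,2w_0,4w_0,\dots,
$$
and their mirror images under $d\mapsto L-1-d$. A *class* is given by one such nonempty interval $I$ and an index $j\le p$. Its users are those whose $j$-th direct draw lies in $I$, and its pairs are the pairs of the chain that use these draws. There are $O(\log K)$ classes.

For a given class put $\delta=w/L\ge s_0/K$. The widened interval $I^+=I+\{1-w,\dots,w-1\}$ lies in $\{0,\dots,L-1\}$ and has at most $3w$ elements. With high probability every class has at most $2\delta K$ users. We condition on the direct draws and assume that this holds.

For users $r\ne t$ of a class, let $d_{rt}$ be the first draw of the link from $t$ to $r$. Define the matrix $\Phi(\theta)$ with zero diagonal and with
$$
\Phi_{rt}(\theta)=\mathbb 1\{d_{rt}\in I^+\}\,e^{2\pi\mathrm i\theta d_{rt}},
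$$
and let $\lambda\triangleq\sup_\theta\|\Phi(\theta)-\mathsf E\Phi(\theta)\|$, where $\|\cdot\|$ is the operator norm.

**Lemma 9.** For each class, with probability $1-O(1/K)$,
$$
\lambda=O\bigl(\sqrt{\delta\log L}+\delta\sqrt K\log K\bigr).
$$

*Proof:* Let $G=\Phi(0)$. Its entries are independent indicators of mean at most $3\delta$. The matrix Bernstein inequality [12, Thm. 1.6] implies the following. An $n\times n$ matrix with independent zero-mean entries of modulus at most one, whose variances sum to at most $v$ in each row and column, has norm exceeding $\gamma$ with probability at most $2n\exp(-\gamma^2/(2v+2\gamma/3))$. Here $v\le6\delta^2K$, and $\delta^2K\ge\log^4K$. So with probability at least $1-1/K$,
$$
\|G-\mathsf EG\|\le\gamma=O\bigl(\delta\sqrt{K\log K}\bigr).\tag{16}
$$

Put $z=2\delta K+\log L$ and $\zeta=\sqrt{\delta/z}$. Restricting $\theta$ to multiples of $L^{-3}$ changes $\lambda$ by $O(1/L)$. The norm of a matrix is at most twice the maximum of its bilinear form over a $1/4$-net of the unit sphere. In $\mathbb C^n$ such a net needs at most $9^{2n}$ points. It thus suffices to bound
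$$
\sum_{r,t}\bar y_r\bigl(\Phi_{rt}(\theta)-\mathsf E\Phi_{rt}(\theta)\bigr)x_t
$$
for at most $e^{9z}$ triples $(\theta,x,y)$, where $x$ and $y$ are unit vectors.

Following Kahn and Szemerédi [13], we split the terms into light and heavy ones. Say that $t$ has level $i\ge0$ if $2^{-i-1}<|x_t|\le2^{-i}$. Call $(r,t)$ *heavy* if $t$ has level $i$ and $|y_r|>2^i\zeta$. Heavy pairs have $|x_ty_r|>\zeta/2$, and the remaining, light, pairs have $|x_ty_r|\le\zeta$.

The light terms are independent, have mean zero and modulus at most $2\zeta$, and have total variance at most $3\delta$. By the scalar Bernstein inequality their sum is $O(\sqrt{\delta z}+\zeta z)=O(\sqrt{\delta z})$, except with probability $4e^{-10z}$. The union bound over the triples costs at most $4e^{-z}\le4/K$.

The heavy terms have total modulus at most
$$
2\sum_{\rm heavy}\mathsf EG_{rt}\,|x_ty_r|+\sum_{\rm heavy}(G-\mathsf EG)_{rt}\,|x_ty_r| .
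$$
Since $|x_ty_r|\le2|x_ty_r|^2/\zeta$ on heavy pairs, the first term is at most $12\delta/\zeta=12\sqrt{\delta z}$. The heavy pairs of level $i$ form a product set, which is empty unless $2^i\zeta<1$. So there are $O(\log K)$ such sets, and their column sets are disjoint. By (16) and the Cauchy–Schwarz inequality, the second term is $O(\gamma\sqrt{\log K})$. Adding the three bounds proves the lemma. ∎

Now take a direct chain, a class, and a window of $w$ consecutive times. Suppose that $m$ pairs of the class have their input slot in the window, and let $h=\lfloor m/2\rfloor$. Let $A$ be the input slots of the first $h$ of these pairs, and let $B$ be the output slots of the last $h$. No edge joins $A$ to $B$. The time difference from any slot of $A$ to any slot of $B$ lies in $I^+$.

Consider the kernel
$$
\kappa\bigl((r,k'),(t,k)\bigr)=\mathbb 1\{r\ne t,\ k'-k\in I^+\}\Bigl(\mathbb 1\{d_{rt}=k'-k\}-\frac1L\Bigr).
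$$
It is a convolution in time with transfer matrix $\Phi-\mathsf E\Phi$. By Parseval's theorem its operator norm is $\lambda$.

Each user has at most $w$ slots in $B$, so at least $h(h-w)$ pairs in $A\times B$ have $r\ne t$. On these pairs $\kappa=-1/L$, and on the others $\kappa=0$. Therefore
$$
h(h-w)/L\le\lambda h,\qquad\text{and hence}\qquad m/w\le3+2\lambda/\delta .
$$

By Lemma 9, with high probability every class thus contributes at most
$$
O\bigl(\sqrt{(\log L)/\delta}+\sqrt K\log K\bigr)
$$
to (2). The values of $\delta$ double from one scale to the next and are at least $s_0/K$. Summing over the classes gives
$$
\Lambda=O\Bigl(s_0+\sqrt{K(\log L)/s_0}+\sqrt K\log^2K\Bigr)=O(s_0),
$$
where we used $s_0\ge(K\log L)^{1/3}$.

### B. Direct Part

We select users whose direct path is fast. A power ramp then suppresses the slow interfering paths, and the few fast ones are avoided.

Let $s\le K/8$ be an integer that tends to infinity with $K$. Put $w=\lceil2sL/K\rceil$, so that $2s/K\le w/L\le3s/K$. With high probability at least $s$ users have a first direct draw $d_i<w$. Keep the first $s$ of them and silence the rest.

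Call any other draw on a link between kept terminals *short* if it is less than $2w$. The number $m$ of short draws is binomial, and
$$
\mathsf Em\le ps^2\cdot2w/L\le6ps^3/K.\tag{17}
$$

We use pairs $((i,k),(i,k+d_i))$, listed by decreasing $k$. A path $\ell$ into the output slot of such a pair starts at time $k-\xi_\ell$, where $\xi_\ell\triangleq d_\ell-d_{r_\ell}$. If $d_\ell\geq2w$, then $\xi_\ell>0$, which is consistent with the definition of a chain. Only the short draws can violate it.

First take $s=\lfloor\sqrt{K/(24p)}\rfloor$. By (17) and the Chernoff bound, $m\le s/2$ with high probability. Silence every user whose receiver is reached by a short draw. The remaining users can use all times, so
$$
\Lambda\ge s/2\ge c\sqrt K .
$$
This proves the lower bound when $\log L\le\sqrt K$.

Now let $\log L>\sqrt K$, and take
$$
s=\Bigl\lfloor\min\Bigl\{\frac K8,\Bigl(\frac{K\log L}{48p}\Bigr)^{1/3}\Bigr\}\Bigr\rfloor .
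$$
By (17) and the Chernoff bound, $m\le\frac14\log L$ with high probability. Condition on the $d_i$ and on which draws are short. The corresponding $\xi_\ell$ are then independent, and each is uniform on $2w$ consecutive integers. For large $K$ we have $2w\ge L/K\ge\sqrt L$.

By Lemma 8b), except with probability $4^m/(2w)\le L^{-1/8}$, there is a $\theta$ such that
$$
\theta\xi_\ell\in(1/4,3/4)\pmod1\qquad\text{for every short draw }\ell .
$$

Let all kept users transmit only at the times $k$ with $\{\theta k+\varphi\}<1/4$. If $k$ is such a time and $\ell$ is short, then $k-\xi_\ell$ is not such a time. The pairs therefore form a chain. By averaging, some $\varphi$ selects at least a quarter of the times in $[1,n-L]$. Hence
$$
\Lambda\ge s/4\ge c\min\{K,(K\log L)^{1/3}\}.
$$
Since $(K\log L)^{1/3}>\sqrt K$ in this case, the theorem follows.

## VI. Conclusion

On a single link, finitely many paths leave the pre-loglog at $1$. In a fully connected network, the delays decide where between $1$ and $K$ it lies. The value $K$ is governed by an assignment problem. With random delays, a fixed network of $K\geq3$ users that does not attain $K$ approaches it at the rate $L^{-1/(pK^2-2K)}$. In a large network with $L\geq K$, the sum pre-loglog grows from about $\sqrt K$ through $(K\log L)^{1/3}$ to order $K$ as the delay spread increases.

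All these statements concern integer delays, and the SNR tends to infinity before $K$ or $L$ does. We make no claim about the SNR at which the gains appear. The two bounds of Theorem 4 differ by a factor of at most order $\log^2K$ when $\log L<\sqrt K\log^6K$, and we have not closed this gap.

## References

[1] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inform. Theory*, vol. 49, no. 10, pp. 2426–2467, 2003.

[2] A. Lapidoth, "On the high-SNR capacity of noncoherent networks," *IEEE Trans. Inform. Theory*, vol. 51, no. 9, pp. 3025–3036, 2005.

[3] T. Koch and A. Lapidoth, "On multipath fading channels at high SNR," in *Proc. IEEE Int. Symp. Inform. Theory*, 2008, pp. 1572–1576; arXiv:0801.0672.

[4] T. Koch and A. Lapidoth, "On multipath fading channels at high SNR," *IEEE Trans. Inform. Theory*, vol. 56, no. 12, pp. 5945–5957, 2010.

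[5] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inform. Theory*, vol. 54, no. 8, pp. 3425–3441, 2008.

[6] L. Grokop, D. N. C. Tse, and R. D. Yates, "Interference alignment for line-of-sight channels," *IEEE Trans. Inform. Theory*, vol. 57, no. 9, 2011; arXiv:0809.3035.

[7] M. Shen and A. Høst-Madsen, "The wideband slope of interference channels: The large bandwidth case," arXiv:1010.5661, 2010.

[8] M. C. Golumbic, T. Hirst, and M. Lewenstein, "Uniquely restricted matchings," *Algorithmica*, vol. 31, pp. 139–154, 2001.

[9] M. Develin, F. Santos, and B. Sturmfels, "On the rank of a tropical matrix," in *Combinatorial and Computational Geometry*. Cambridge Univ. Press, 2005.

[10] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, pp. 105–113, 1987.

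[11] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Springer, 1959.

[12] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[13] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue in random regular graphs," in *Proc. 21st ACM Symp. Theory of Computing*, 1989, pp. 587–598.
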